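# Limits of Surrogate Cost Techniques in Classification and Regression Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which features of a probability distribution on a locally compact, σ-compact metric space can be recovered from near minimizers of an expected surrogate cost. Our main lower bounds allow any family of Borel costs of one observation whose optimal expected cost is finite, and any decoding map.

For every weakly closed convex set of distributions, we determine exactly the least worst-case total variation error with which the distribution can be recovered. It is zero if and only if the set has a dominating measure. For distributions on the unit square, singular ones included, no surrogate recovers mutual information with bounded error, and none recovers maximal correlation with smaller worst-case error than the constant guess 1/2.

For continuous costs vanishing at infinity, the setting studied by Hantler, we characterize the recoverable features. With such costs, a most probable class of every discrete distribution can be recovered if and only if the space of classes is countable.

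## 1 Introduction

Our aim is to find estimation problems that no choice of surrogate cost can solve, and to measure how badly the best choice fails. This section describes the results informally, and section 2 fixes the notation. Section 3 proves two general theorems. Their consequences are drawn in section 4, and in sections 5 and 6 for classification and regression analysis.

Each object has an unknown distribution $\mu$ on a locally compact, σ-compact metric space $\mathcal Y$ of classes or parameters. We know that $\mu$ lies in a model $\mathcal M$, and we want a feature $\theta(\mu)$. A surrogate consists of a set $\mathcal S$ of cost functions on $\mathcal Y$ and a decoding map $\mathcal T$. One finds $s\in\mathcal S$ whose expected cost is close to the infimum, which is assumed finite, and reports $\mathcal Ts$. The error of the surrogate is the largest distance from $\mathcal Ts$ to $\theta(\mu)$ that persists, for a fixed $\mu\in\mathcal M$, as the expected cost tends to its infimum.

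Hantler [9], extending Zhang [17], gave a condition on $\mathcal S\subset C_0(\mathcal Y)$ and $\mathcal T$ under which this procedure is consistent. His two examples concern classification among countably many classes and recovery of a distribution whose Lebesgue density has bounded $L^2$ norm. His theorems do not say for which problems a suitable surrogate exists. We prove three results about this question.

* **Recovering the distribution (Theorem 4).** If $\mathcal M$ is weakly closed and convex, the least total variation error over all surrogates with Borel costs is
$$\kappa(\mathcal M)=\inf_\lambda\ \sup_{\mu\in\mathcal M}\ (\text{mass of the part of }\mu\text{ singular to }\lambda),$$
where $\lambda$ ranges over probabilities. A bounded convex subset of $C_0(\mathcal Y)$ attains this value.

* **Recovering dependence (Theorem 5).** On the distributions on $[0,1]^2$ with finite mutual information, every surrogate with Borel costs has infinite error for mutual information. On all distributions on $[0,1]^2$, the least error for maximal correlation is $1/2$. Both errors fall to zero if a cost may depend on two independent observations.

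* **The reach of continuous costs (Theorems 2 and 3).** A feature has a surrogate in $C_0(\mathcal Y)$ with error zero exactly when it is continuous along those weakly convergent sequences on which a single support function, finite on $\mathcal M$, also converges. With such costs, classification of all discrete distributions is possible only on countable spaces.

Earlier lower bounds mostly restrict the surrogate. Those of Ramaswamy and Agarwal [14], Finocchiaro, Frongillo and Waggoner [6], and Frongillo and Kash [7] bound its dimension under convexity or identifiability assumptions. Heinrich [10] showed that the mode of a density does not itself minimize an expected cost, and Dearborn and Frongillo [2] ruled out finite-dimensional identifiable intermediaries for it. In unlimited dimension, every feature is a function of the *exact* minimizer of a strictly proper scoring rule [7, 8]. Our results show that this universality is lost once near minimizers must be decoded.

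The closest result on total variation is due to Steinwart and Ziegel [16]. They showed that a bounded strictly proper kernel score on an infinite space has mutually singular pairs of distributions at arbitrarily small divergence. Theorem 4 covers every proper scoring rule with finite entropy, keeps the true distribution fixed, and identifies the closed convex models on which failure is unavoidable. The limitations found by Devroye and Györfi [4] for total variation, and by McAllester and Stratos [12] for mutual information, come from sampling. Ours hold when every expectation is known exactly.

Several tools are borrowed. Lemma 1 is the form, for several factors, of a theorem of Eggleston [5]. The Cantor family in Theorem 4 follows an idea of Stegall [15]. The nested minimization in Theorem 1 and the sums of convex functions in Theorem 2 are modeled on arguments from renorming theory [3]. Lemma 3 adapts the spherical score [8], and the idea of recovering optimal expected costs appears in [7].

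A useful case to keep in view is that of all probabilities on $[0,1]$. There our argument says that, whatever the surrogate, some distribution has a minimizing sequence whose forecasts all give its support probability zero.

## 2 Notation and Assumptions

Throughout, $(\mathcal Y,L)$ is a locally compact, σ-compact metric space. We write $\mathcal P$ for its Borel probabilities with the weak topology, which is Polish. Convergence and closedness in $\mathcal P$ refer to this topology. We put $d_{TV}(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$.

For a Borel function $s:\mathcal Y\to[-\infty,\infty]$, let $\langle s,\mu\rangle=\int s\,d\mu$, taken to be $+\infty$ if $s^+$ is not integrable. Fix a sequence $\phi_1,\phi_2,\ldots$ dense in $\{g\in C_0(\mathcal Y):0\le g\le1\}$.

A *model* is a nonempty set $\mathcal M\subset\mathcal P$. A *feature* is a map $\theta$ from $\mathcal M$ to a metric space $(\mathcal Z,d_{\mathcal Z})$. A *surrogate* is a set $\mathcal S$ of Borel functions together with a map $\mathcal T:\mathcal S\to\mathcal Z$, such that
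$$H(\mu)=\inf_{s\in\mathcal S}\langle s,\mu\rangle$$
is finite on $\mathcal M$. We assume no convexity, boundedness or separability of $\mathcal S$, and no measurability of $\mathcal T$. The surrogate is *continuous* if $\mathcal S\subset C_0(\mathcal Y)$.

Put $r(s,\mu)=\langle s,\mu\rangle-H(\mu)$. A sequence $s_n\in\mathcal S$ is *minimizing for* $\mu$ if $r(s_n,\mu)\to0$. The *error* of the surrogate is
$$e=\sup_{\mu\in\mathcal M}\ \lim_{\delta\downarrow0}\ \sup\{d_{\mathcal Z}(\mathcal Ts,\theta(\mu)):r(s,\mu)<\delta\}.$$
The surrogate is *calibrated* if $e=0$. This is equivalent to the strict inequality assumed in section 4 of [9].

We can leave the objects out of the notation. With a single object, the sequences in Corollary 1 of [9] are our minimizing sequences, so $e>0$ contradicts the conclusion of that corollary. With many objects, having distributions $\pi(\omega)$, suppose that $E[r(f_j,\pi)]\to0$. Every subsequence of $(f_j)$ then has a further subsequence that is minimizing at almost every object, so upper bounds on $e$ carry over.

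A *gauge* is a support function
$$G(\mu)=\sup_{g\in A}\langle g,\mu\rangle,\qquad 0\in A\subset C_0(\mathcal Y).$$
We say that $A$ generates $G$. Gauges are convex, lower semicontinuous maps $\mathcal P\to[0,\infty]$. When $\mathcal Y$ is compact, every such map is a gauge, by the Hahn–Banach theorem.

If the $G_j$ are gauges and $c_j>0$, then $G=\sum_jc_jG_j$ is a gauge, and
$$\mu_n\to\mu,\quad G(\mu_n)\to G(\mu)<\infty\quad\Longrightarrow\quad G_j(\mu_n)\to G_j(\mu)\ \text{ for all }j.\tag{1}$$
This holds because $c_jG_j$ and the sum of the other terms are both lower semicontinuous.

Finally, $C\subset[0,1]$ is the Cantor set, and a *perfect set* is a nonempty compact subset of $C$ without isolated points. Let $\mathcal N_d$ be the set of products $\alpha_1\otimes\cdots\otimes\alpha_d$ of nonatomic probabilities on $C$. A *$k$-block measure* is the average of $k$ members of $\mathcal N_d$ whose $i$th factors have pairwise disjoint supports, for each $i$. Given a continuous map $x\mapsto m_x$ from $C^d$ to $\mathcal P$, we write $m_\alpha=\int m_x\,d\alpha(x)$.

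## 3 Main Results

We first construct distributions with misleading minimizing sequences. The distribution is built in stages. At each stage we choose a cost that is nearly optimal for all the distributions still under consideration. Since the cost is only Borel, we need the following lemma to control it on a sufficiently large family.

**Lemma 1.** *Let $\beta_1,\ldots,\beta_J$ be nonatomic probabilities on $C$. Every Borel set $E\subset C^J$ of positive $\beta_1\otimes\cdots\otimes\beta_J$ measure contains a product of $J$ perfect sets.*

*Proof.* We may take $E$ compact. If $J=1$, then $E$ is uncountable and so contains a perfect set.

For $J>1$, put $\rho=\beta_2\otimes\cdots\otimes\beta_J$, and let $E_x$ be the section of $E$ at first coordinate $x$. For some $c>0$, the set $A=\{x:\rho(E_x)>c\}$ has positive $\beta_1$ measure and hence is uncountable. The metric
$$D(x,x')=|x-x'|+\rho(E_x\triangle E_{x'})$$
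on $A$ is separable, because $L^1(\rho)$ is. The condensation points of $(A,D)$ therefore form a nonempty set $A'$ without isolated points.

Choose integers $0\le b(n)<n$, for $n\ge1$, taking each nonnegative value infinitely often. Pick $x_0\in A'$, and then $x_n\in A'$ with
$$0<D(x_n,x_{b(n)})<c\,2^{-n-1}.$$
The closure $K$ of $\{x_n\}$ in $C$ is perfect. Let $E'=\bigcap_nE_{x_n}$. If $z\in E_{x_0}\setminus E'$ and $n$ is the first index with $z\notin E_{x_n}$, then $z\in E_{x_{b(n)}}\setminus E_{x_n}$. Hence $\rho(E')\ge c/2$. Since $E$ is closed, $K\times E'\subset E$. Apply the induction hypothesis to $E'$. □

A *cell* $V$ of size $N$ is an array $(K_{ij})_{i\le d,\,j\le N}$ of perfect sets that are disjoint within each row. Write
$$[V]=\{\alpha\in\mathcal N_d:\alpha_i(K_{ij})=1/N\text{ for all }i,j\}.$$
This set is nonempty, since every perfect set carries a nonatomic probability. A cell $W$ *refines* $V$ if it has size $qN$ and each $K_{ij}$ contains $q$ sets from row $i$ of $W$. In that case $[W]\subset[V]$. We use three facts.

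* **(C1)** Every cell has a refinement of twice its size.
* **(C2)** Every cell has uncountably many refinements such that, for each $i$, the unions of their $i$th rows are pairwise disjoint.
* **(C3)** If $V_{n+1}$ refines $V_n$ and the sizes $N_n$ tend to infinity, then $\bigcap_n[V_n]\ne\emptyset$.

The first two hold because every perfect set contains a homeomorphic copy of $C\times C$. For (C3), choose a member of each $[V_n]$ and pass to a subsequence along which all $d$ factors converge. The $i$th limit gives mass at least $1/N_n$, and hence exactly $1/N_n$, to each set in row $i$ of $V_n$. Its atoms have mass at most $1/N_n$ for every $n$, so it has none.

**Lemma 2.** *Let $x\mapsto m_x$ be continuous, let $\alpha\in[V]$, and let $s$ be Borel and $m_\alpha$-integrable. There is a refinement $W$ of $V$ such that, for all $\beta\in[W]$, the function $s$ is $m_\beta$-integrable and*
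$$\langle s,m_\beta\rangle\le\langle s,m_\alpha\rangle .$$

*Proof.* Put $u(x)=\langle|s|,m_x\rangle$. Put $v(x)=\langle s,m_x\rangle$ where $u(x)<\infty$, and $v(x)=0$ elsewhere. Both functions are Borel and $\alpha$-integrable. For a function $w$ on $C^d$ and an array $X=(X_{ij})\in C^{dN}$, define
$$\bar w(X)=N^{-d}\sum_{j_1,\ldots,j_d}w(X_{1j_1},\ldots,X_{dj_d}).$$
If the $X_{ij}$ are independent with laws $N\alpha_i|_{K_{ij}}$, and $w$ is nonnegative or integrable, then
$$E[\bar w(X)]=\int w\,d\alpha.\tag{2}$$

An integrable random variable is at most its mean with positive probability. So for large $M$ the set
$$\Big\{X\in\prod_{i,j}K_{ij}:\ \bar u(X)\le M,\ \ \bar v(X)\le\langle s,m_\alpha\rangle\Big\}$$
has positive probability. By Lemma 1 it contains a product of perfect sets $K'_{ij}\subset K_{ij}$. Let $W=(K'_{ij})$. For $\beta\in[W]$, identity (2) applied to $\beta$ and $W$ gives $\int u\,d\beta\le M$, and then $\langle s,m_\beta\rangle=\int v\,d\beta\le\langle s,m_\alpha\rangle$. □

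**Theorem 1.** *Let $x\mapsto m_x$ be a continuous map $C^d\to\mathcal P$. Let $\mathcal S$ be any set of Borel functions such that $H(m_\alpha)$ is finite for all $\alpha\in\mathcal N_d$.*

*(a) Suppose $d=1$, and assign to each $s\in\mathcal S$ a finite Borel measure $\tau_s$ on $C$. There are $\alpha\in\mathcal N_1$ and a minimizing sequence $(s_n)$ for $m_\alpha$ such that $\tau_{s_n}(\operatorname{supp}\alpha)=0$ for all $n$.*

*(b) Fix $k\ge1$ and $\mathcal S'\subset\mathcal S$. Suppose that, for every $k$-block measure $\gamma$, the value $H(m_\gamma)$ is finite and $\mathcal S'$ contains a minimizing sequence for $m_\gamma$. Then $\mathcal S'$ contains a minimizing sequence for $m_\alpha$, for some $\alpha\in\mathcal N_d$.*

*Proof.* For a cell $V$ put $h(V)=\inf_{\alpha\in[V]}H(m_\alpha)$. Notice that $s\in\mathcal S$ is $\mu$-integrable whenever $H(\mu)$ is finite and $\langle s,\mu\rangle<\infty$.

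We claim that some cell has $h>-\infty$. Suppose not, and start from any cell. Given $V_{n-1}$, choose $\alpha\in[V_{n-1}]$ and $s\in\mathcal S$ with $\langle s,m_\alpha\rangle<-n$. Lemma 2 and (C1) give a refinement $V_n$, at least twice as large, with $H(m_\beta)<-n$ for all $\beta\in[V_n]$. By (C3), some $\beta\in\mathcal N_d$ has $H(m_\beta)=-\infty$, a contradiction.

Now fix $V_0$ with $h(V_0)>-\infty$. Then $h(V)$ is finite for every refinement $V$ of $V_0$. Since $H(m_\beta)\ge h(V)$ on $[V]$, Lemma 2 gives the following.

> $(*)$ If $V$ refines $V_0$, $\alpha\in[V]$, $s\in\mathcal S$ and $\langle s,m_\alpha\rangle<h(V)+\epsilon$, then $V$ has a refinement $W$ with $r(s,m_\beta)<\epsilon$ for all $\beta\in[W]$.

In each part we construct successive refinements $V_n$ and costs $s_n$ such that
$$r(s_n,m_\beta)<1/n\quad\text{for all }\beta\in[V_n].\tag{3}$$
Using (C1), we double the size at the end of each stage. Then (C3) supplies $\alpha\in\bigcap_n[V_n]$, and $(s_n)$ is minimizing for $m_\alpha$.

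For (a), the definition of $h(V_{n-1})$ provides a cost $s_n$ to which $(*)$ applies with $\epsilon=1/n$. A finite measure cannot charge uncountably many disjoint sets. By (C2), we can therefore refine further so that the union of the sets of $V_n$ is $\tau_{s_n}$-null. This compact union contains the support of the final $\alpha$.

For (b), put $t=h(V_{n-1})+1/n$. By the definition of $h$ and Lemma 2, there are $s\in\mathcal S$ and a refinement $W$ of $V_{n-1}$ with $\langle s,m_\beta\rangle<t$ throughout $[W]$. By (C2), choose $\beta^1,\ldots,\beta^k\in[W]$ whose average $\gamma$ is a $k$-block measure. Then $H(m_\gamma)\le\langle s,m_\gamma\rangle<t$, so some $s_n\in\mathcal S'$ satisfies
$$\frac1k\sum_{l=1}^k\langle s_n,m_{\beta^l}\rangle=\langle s_n,m_\gamma\rangle<t.$$
Thus $\langle s_n,m_{\beta^l}\rangle<t$ for some $l$. Applying $(*)$ to $V_{n-1}$, $\beta^l$ and $s_n$ gives (3). □

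We turn to positive results. All of them come from one construction.

**Lemma 3.** *Let $G_1,G_2,\ldots$ be gauges, generated by $A_1,A_2,\ldots$, with $\sum_iG_i^2<\infty$ on $\mathcal M$. There are a convex set $\mathcal S\subset C_0(\mathcal Y)$, with $H$ finite on $\mathcal M$, and a Borel map $R:\mathcal S\to\mathcal M$ with countable range, such that*
$$Rs_n\to\mu\quad\text{and}\quad G_i(Rs_n)\to G_i(\mu)\ \text{ for all }i$$
*whenever $(s_n)$ is minimizing for $\mu\in\mathcal M$. If $\sum_i\sup_{g\in A_i}\|g\|_\infty^2<\infty$, then $\mathcal S$ is bounded.*

*Proof.* Add to the list the gauge $G_0\equiv1$, generated by $\{g\in C_0(\mathcal Y):0\le g\le1\}$. Add also the gauges $2^{-l}\langle\phi_l,\cdot\rangle$, whose convergence implies weak convergence. We may take every $A_i$ convex. For $\mu\in\mathcal M$, put $\Gamma(\mu)=(G_i(\mu))_{i\ge0}\in\ell^2$ and $\widehat\Gamma=\Gamma/\|\Gamma\|_2$.

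Let $\mathcal S$ consist of the finite sums
$$s=-\sum_ia_ig_i,\qquad g_i\in A_i,\quad a_i\ge0,\quad\|a\|_2<1.$$
This set is convex, is bounded under the last hypothesis, and has $H=-\|\Gamma\|_2$ on $\mathcal M$. Fix one coefficient vector $a(s)$ for each $s$. Since $\|\Gamma\|_2\ge1$,
$$r(s,\mu)\ \ge\ 1-a(s)\cdot\widehat\Gamma(\mu)\ \ge\ \max\Big\{1-\|a(s)\|_2,\ \tfrac12\|a(s)-\widehat\Gamma(\mu)\|_2^2\Big\}.\tag{4}$$

The function $\eta(s)=\inf_{\nu\in\mathcal M}r(s,\nu)$ is therefore positive, and it is Lipschitz in the sup norm. The open sets $\{s:r(s,\nu)<2\eta(s)\}$, for $\nu\in\mathcal M$, cover the separable metric space $\mathcal S$. Take a countable subcover, and let $Rs$ be the measure $\nu$ belonging to the first set that contains $s$.

Then $R$ is Borel, and $r(s,Rs)<2r(s,\mu)$ for every $\mu\in\mathcal M$. If $(s_n)$ is minimizing for $\mu$, two applications of (4) give $\widehat\Gamma(Rs_n)\to\widehat\Gamma(\mu)$. Dividing by the zeroth coordinate gives $\Gamma(Rs_n)\to\Gamma(\mu)$. □

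**Theorem 2.** *A feature $\theta$ has a calibrated continuous surrogate if and only if there is a gauge $G$, finite on $\mathcal M$, such that for $\mu_n,\mu\in\mathcal M$,*
$$\mu_n\to\mu,\quad G(\mu_n)\to G(\mu)\quad\Longrightarrow\quad\theta(\mu_n)\to\theta(\mu).\tag{5}$$
*In that case $\mathcal S$ can be chosen convex and $\mathcal T$ Borel.*

*Proof.* Given $G$, apply Lemma 3 and take $\mathcal T=\theta\circ R$.

Conversely, let $(\mathcal S,\mathcal T)$ be continuous and calibrated. Replacing $\mathcal S$ by a countable dense subset $\{s_i\}$ preserves both $H$ and calibration. For $i,l\ge1$ put
$$\mathcal S_{il}=\{s\in\mathcal S:d_{\mathcal Z}(\mathcal Ts,\mathcal Ts_i)>1/l\},\qquad H_{il}(\mu)=\inf_{s\in\mathcal S_{il}}\langle s,\mu\rangle,$$
with $\inf\emptyset=+\infty$.

List $\mathcal S$ and the nonempty sets $\mathcal S_{il}$ as $B_1,B_2,\ldots$, and pick $t_j\in B_j$. The function
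$$G_j(\mu)=\sup_{s\in B_j}\langle t_j-s,\mu\rangle$$
is a gauge, and it is at most $\|t_j\|_\infty+|H(\mu)|$ on $\mathcal M$. Hence $G=\sum_j2^{-j}(1+\|t_j\|_\infty)^{-1}G_j$ is finite on $\mathcal M$.

Suppose $\mu_n\to\mu$ and $G(\mu_n)\to G(\mu)$. By (1), $H(\mu_n)\to H(\mu)$ and $H_{il}(\mu_n)\to H_{il}(\mu)$ for all $i,l$. Given $l$, choose $i$ with $d_{\mathcal Z}(\mathcal Ts_i,\theta(\mu))<1/(2l)$. Calibration at $\mu$ gives $H_{il}(\mu)>H(\mu)$, so $H_{il}(\mu_n)>H(\mu_n)$ for large $n$.

For such $n$, a minimizing sequence for $\mu_n$ eventually avoids $\mathcal S_{il}$. Calibration at $\mu_n$ then gives $d_{\mathcal Z}(\theta(\mu_n),\mathcal Ts_i)\le1/l$. Thus $d_{\mathcal Z}(\theta(\mu_n),\theta(\mu))<2/l$ for large $n$, which proves (5). □

## 4 Applications

On a compact space, the gauge can often be eliminated from Theorem 2. Our first corollary is an analogue of Osband's observation that a minimizer of expected cost has convex level sets (see [7]). Here the convexity condition is sufficient as well as necessary.

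**Corollary 1.** *Let $\mathcal Y$ be compact, $\mathcal M$ closed and convex, and $\theta$ uniformly continuous for $d_{TV}$. Then $\theta$ has a calibrated continuous surrogate if and only if, for each $\epsilon>0$, the model is a countable union of closed convex sets $Q$ with $\operatorname{diam}\theta(Q)\le\epsilon$.*

*Proof.* Let $G$ satisfy (5). Consider the countable family of closed convex sets defined by finitely many rational bounds on the numbers $\langle\phi_l,\nu\rangle$. It contains a neighborhood base at every point of $\mathcal P$.

Given $\mu\in\mathcal M$, choose such a neighborhood $B$ and $\delta>0$ so that $d_{\mathcal Z}(\theta(\nu),\theta(\mu))\le\epsilon/2$ whenever $\nu\in\mathcal M\cap B$ and $|G(\nu)-G(\mu)|<\delta$. By lower semicontinuity, we may shrink $B$ so that $G>G(\mu)-\delta$ on it. For a rational $q\in(G(\mu),G(\mu)+\delta)$, the set $Q=\mathcal M\cap B\cap\{G\le q\}$ contains $\mu$ and has the required properties. Only countably many such sets occur.

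Conversely, let $Q_1,Q_2,\ldots$ list the nonempty sets in the covers for $\epsilon=1,\frac12,\frac13,\ldots$. Each $Q_j$ is compact and convex, and $d_{TV}$ is jointly convex and lower semicontinuous. So $d_{TV}(\cdot,Q_j)$ is a gauge. Put $G=\sum_j2^{-j}d_{TV}(\cdot,Q_j)$. Under the hypothesis of (5), statement (1) gives $d_{TV}(\mu_n,Q_j)\to0$ for each $Q_j$ containing $\mu$. Uniform continuity now yields $\theta(\mu_n)\to\theta(\mu)$. □

The convexity requirement disappears when a cost may depend on several independent observations, as in [1]. A *$k$-observation surrogate* is a surrogate on $\mathcal Y^k$ for the feature $\mu^{\otimes k}\mapsto\theta(\mu)$. Recall that a real function on a metric space is of *Baire class one* if preimages of open sets are $F_\sigma$. Semicontinuous functions are of this class.

**Corollary 2.** *Let $\mathcal Y$ be compact, $\mathcal M$ any model, and $k\ge2$. A real feature has a calibrated continuous $k$-observation surrogate if and only if it is of Baire class one on $\mathcal M$.*

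*Proof.* The first half of the preceding proof, applied to any model and any feature satisfying (5), gives countable covers by relatively closed sets on which the feature has arbitrarily small oscillation. Pull these back along the continuous map $\mu\mapsto\mu^{\otimes k}$. The preimage under $\theta$ of an open set is the union of the resulting closed sets that it contains, so it is $F_\sigma$.

For the converse it suffices to take $k=2$. The function $\Delta(\mu,\nu)=\sum_l2^{-l}\langle\phi_l,\mu-\nu\rangle^2$ is the square of a metric for the weak topology. It equals $\langle q_\nu,\mu\otimes\mu\rangle$ for the continuous function
$$q_\nu(y,y')=\sum_l2^{-l}\big(\phi_l(y)-\langle\phi_l,\nu\rangle\big)\big(\phi_l(y')-\langle\phi_l,\nu\rangle\big).$$

Choose countably many nonempty, relatively closed sets $F_j\subset\mathcal M$ such that the preimage of each rational open interval is a union of some of them. Let $G_j$ be generated by $0$ and the functions
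$$1-q_\nu\big/\inf_{\mu\in F_j}\Delta(\mu,\nu),\qquad\nu\in\mathcal M\setminus F_j.$$
Then $G_j(\mu\otimes\mu)$ is $0$ on $F_j$ and $1$ on $\mathcal M\setminus F_j$.

Apply Lemma 3 to the gauges $2^{-j}G_j$. Along a minimizing sequence for $\mu\otimes\mu$, we have $Rs_n=\nu_n\otimes\nu_n$, where $\nu_n$ eventually lies in each $F_j$ containing $\mu$. Hence $\theta(\nu_n)\to\theta(\mu)$. □

We now return to costs of one observation and take up the two problems treated in [9].

## 5 Classification

Let $\mathcal M$ be the set of purely atomic probabilities on $\mathcal Y$, and let $\mathcal T^*\mu$ be the finite set of heaviest atoms of $\mu$. Each object thus has only countably many possible classes, although $\mathcal Y$ may be uncountable.

There is a positive gap between the largest atomic mass of $\mu$ and all smaller ones. Consequently
$$\mathcal T^*\nu\subset\mathcal T^*\mu\quad\text{whenever }\nu\in\mathcal M\text{ and }d_{TV}(\nu,\mu)\text{ is small enough}.\tag{6}$$
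So the openness hypothesis of [9] holds on $\mathcal M$, whatever $\mathcal Y$ may be. Nevertheless, countability cannot be relaxed.

**Theorem 3.** *There is a continuous surrogate with $L(\mathcal Ts_n,\mathcal T^*\mu)\to0$, for every purely atomic $\mu$ and every minimizing sequence for $\mu$, if and only if $\mathcal Y$ is countable.*

*Proof.* Suppose $\mathcal Y=\{y_1,y_2,\ldots\}$. The mass of an open set is a gauge, so Lemma 3 applies to $G_i(\mu)=2^{-i}\mu(\mathcal Y\setminus\{y_i\})$. Along a minimizing sequence, the mass of each point under $Rs_n$ converges to its mass under $\mu$. By Scheffé's lemma, $d_{TV}(Rs_n,\mu)\to0$. Let $\mathcal Ts$ be the first heaviest atom of $Rs$, and use (6).

Now suppose that $\mathcal Y$ is uncountable and that such a surrogate exists. Restrict to the measures with a unique heaviest atom, call that atom $\theta(\mu)$, and take $G$ from Theorem 2. Fix $z\in\mathcal Y$, and for $y\ne z$ put
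$$\mu_y=\tfrac35\delta_y+\tfrac25\delta_z.$$
The set $\{(y,G(\mu_y)):y\ne z\}$ is an uncountable subset of a separable metric space, so it has a nonisolated point. Hence there are $y\ne z$ and $y_n\notin\{y,z\}$ with $y_n\to y$ and $G(\mu_{y_n})\to G(\mu_y)$.

Let $\nu_n=\frac12(\mu_y+\mu_{y_n})$. Then $\nu_n\to\mu_y$, and convexity and lower semicontinuity give $G(\nu_n)\to G(\mu_y)$. But $\nu_n$ gives masses $\frac3{10},\frac3{10},\frac25$ to $y,y_n,z$. So $\theta(\nu_n)=z$ while $\theta(\mu_y)=y$, contradicting (5). □

**Example:** The costs $-\mathbf 1_{\{y\}}$, decoded as $y$, solve this problem on any $\mathcal Y$. Discontinuous costs are therefore strictly more powerful than continuous ones. □

For the problems of the next section, this extra power does not help.

## 6 Regression Analysis

We first seek the whole distribution of the parameter, so that $\theta(\mu)=\mu$ and $\mathcal Z=(\mathcal P,d_{TV})$. Put
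$$\sigma_\lambda(\mu)=\sup\{\mu(B):\lambda(B)=0\},\qquad\kappa(\mathcal M)=\inf_{\lambda\in\mathcal P}\ \sup_{\mu\in\mathcal M}\sigma_\lambda(\mu).$$
If $\lambda_1,\lambda_2,\ldots$ approach the infimum, then $\sum_n2^{-n}\lambda_n$ attains it. In particular, $\kappa(\mathcal M)=0$ exactly when one probability dominates all of $\mathcal M$.

**Theorem 4.** *If $\mathcal M$ is closed and convex, the least total variation error of a surrogate for the distribution is $\kappa(\mathcal M)$. More precisely:*

*(a) For every surrogate and every $c$ with $0<c<\kappa(\mathcal M)$, there are $\mu\in\mathcal M$, a closed set $F^*\subset\mathcal Y$ and a minimizing sequence $(s_n)$ for $\mu$ such that*
$$\mu(F^*)\ge c\quad\text{and}\quad(\mathcal Ts_n)(F^*)=0\ \text{ for all }n.$$

*(b) Some bounded convex set $\mathcal S\subset C_0(\mathcal Y)$, with a Borel map $\mathcal T:\mathcal S\to\mathcal M$, has error at most $\kappa(\mathcal M)$. This part holds for every model.*

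*Proof.* (a) We construct a Cantor family in $\mathcal M$ whose members put mass at least $c$ on pairwise disjoint closed sets.

Any countable set of probabilities is dominated, and $c<\kappa(\mathcal M)$. By recursion over the countable ordinals $\xi$, we can therefore choose $\mu_\xi\in\mathcal M$ and Borel sets $B_\xi$ with
$$\mu_\xi(B_\xi)>c,\qquad\mu_\eta(B_\xi)=0\quad(\eta<\xi).$$
The restrictions $\rho_\xi=\mu_\xi|_{B_\xi}$ are pairwise singular.

Fix a complete metric on $\mathcal P$, bounded by $1$, that induces its topology. Fix also a countable base $\mathcal U$ of $\mathcal Y$ closed under finite unions. For each finite binary word $w$ we construct an uncountable set $I_w$ of ordinals and an open set $U_w\subset\mathcal Y$ such that:

1. $\rho_\xi(U_w)>c$ for all $\xi\in I_w$;
2. $\{\mu_\xi:\xi\in I_w\}$ has diameter at most $2^{-|w|}$;
3. $I_{w0},I_{w1}\subset I_w$, and $\overline{U}_{w0},\overline{U}_{w1}$ are disjoint subsets of $U_w$.

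For the empty word, take all countable ordinals and $\mathcal Y$. Given $I_w$ and $U_w$, put $J(U)=\{\xi\in I_w:\rho_\xi(U)>c\}$ for $U\in\mathcal U$. Choose distinct $\xi_0,\xi_1\in I_w$ outside the union of those $J(U)$ that are countable.

By singularity and inner regularity, $U_w$ contains disjoint compact sets $K_0,K_1$ with $\rho_{\xi_i}(K_i)>c$. Enclose them in sets $U_{w0},U_{w1}\in\mathcal U$ whose closures are disjoint and lie in $U_w$. Each $J(U_{wi})$ contains $\xi_i$, so it is uncountable. Since $\mathcal P$ is separable, it has an uncountable subset $I_{wi}$ satisfying condition 2. This completes the construction.

Identify $x\in C$ with a binary sequence, and let $x|n$ denote its first $n$ digits. Choose $\xi_n\in I_{x|n}$ and put $m_x=\lim_n\mu_{\xi_n}$. By condition 2, the limit exists, is independent of the choices, and is continuous in $x$. It belongs to $\mathcal M$ because $\mathcal M$ is closed. The portmanteau theorem gives $m_x(\overline U_{x|n})\ge c$ for each $n$, and hence
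$$m_x(F_x)\ge c,\qquad\text{where }F_x=\bigcap_n\overline U_{x|n}.$$
The sets $F_x$ are disjoint. Their union $F=\bigcap_n\bigcup_{|w|=n}\overline U_w$ is closed, and the map $\chi:F\to C$ equal to $x$ on $F_x$ is continuous.

Every $m_\alpha$ is a limit of finite convex combinations of the $m_x$, so it belongs to $\mathcal M$. Apply Theorem 1(a) with $\tau_s(B)=(\mathcal Ts)(\chi^{-1}B)$, and put
$$\mu=m_\alpha,\qquad F^*=\chi^{-1}(\operatorname{supp}\alpha).$$
Then $(\mathcal Ts_n)(F^*)=0$. Also $\mu(F^*)\ge c$, because $F_x\subset F^*$ for every $x\in\operatorname{supp}\alpha$.

(b) Let $\lambda$ attain $\kappa(\mathcal M)$, and let $p_\mu$ be the density of the part of $\mu$ absolutely continuous with respect to $\lambda$. For $q\ge0$ with $\int q\,d\lambda\le1$, let $G_q$ be generated by the functions
$$g+\Big(1-\int gq\,d\lambda\Big)g',\qquad g,g'\in C_0(\mathcal Y),\quad0\le g,g'\le1.$$
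These functions are bounded by $2$. Taking the supremum first over $g'$ and then over $g$ gives
$$G_q(\mu)=1+(\mu-q\lambda)^+(\mathcal Y)=2-\int\min(p_\mu,q)\,d\lambda.$$

Choose a sequence $(q_i)$ that is $L^1(\lambda)$-dense among such $q$. Apply Lemma 3 to the gauges $2^{-i}G_{q_i}$, and take $\mathcal T=R$.

Let $(s_n)$ be minimizing for $\mu$, and put $\nu_n=Rs_n$. Then $\int\min(p_{\nu_n},q)\,d\lambda\to\int\min(p_\mu,q)\,d\lambda$ for each $q=q_i$. All these integrals are 1-Lipschitz in $q$, so the convergence also holds for $q=p_\mu$. Therefore
$$d_{TV}(\nu_n,\mu)\le1-\int\min(p_{\nu_n},p_\mu)\,d\lambda\ \longrightarrow\ \sigma_\lambda(\mu)\le\kappa(\mathcal M).\qquad\square$$

A proper scoring rule with finite entropy is a surrogate, and $r$ is its divergence. So on a closed convex model without a dominating measure, no such rule makes convergence in divergence imply convergence in total variation. In the other direction, recovery in total variation does not need the bound on densities imposed in section 6 of [9].

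**Example:** If $\mathcal M$ contains uncountably many pairwise singular measures, then any $\lambda$ is singular to one of them, and $\kappa(\mathcal M)=1$. Consider the closed convex model of probabilities on $[0,1]$ with $\mu(I)\le4|I|^a$ for all intervals $I$. For $a=1$ the least error is $0$. For $0<a<1$, the model contains the laws with independent binary digits of common bias $p\in(\frac12,2^{-a})$. These are pairwise singular, so the least error is $1$.

Every intermediate value also occurs. On an uncountable $\mathcal Y$, the contamination model $\{(1-t)\mu_0+t\nu:\nu\in\mathcal P\}$ has least error exactly $t$. □

**Example:** Neither hypothesis on $\mathcal M$ can be dropped. On $[0,1]$, the point masses form a closed model and the purely atomic probabilities form a convex one. Both have $\kappa=1$. Yet on both, the costs
$$s_\nu(y)=\sum_z\nu(\{z\})^2-2\nu(\{y\}),\qquad\nu\in\mathcal M,$$
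decoded as $\nu$, have error $0$. Indeed $r(s_\nu,\mu)=\sum_z(\nu(\{z\})-\mu(\{z\}))^2$, and Scheffé's lemma applies. □

One might hope to do better by asking for a single number. We show that this fails for the dependence between two coordinates of the parameter. Take $d=2$, and regard the block measures as probabilities on $[0,1]^2$.

**Theorem 5.** *Let $\mathcal Y=[0,1]^2$, and let $\mathcal M$ contain the $k$-block measures for all $k\ge1$. Suppose that, for each $k$, the real feature $\theta$ takes a constant value $\theta_k$ on the $k$-block measures. Then every surrogate for $\theta$ has error*
$$e\ \ge\ \tfrac12\sup_k|\theta_k-\theta_1|.$$

*Proof.* Suppose $e<t<\infty$, and fix $k$. The set $\mathcal S'=\{s:|\mathcal Ts-\theta_k|\le t\}$ contains a minimizing sequence for each $k$-block measure. By Theorem 1(b), with $m_x=\delta_x$, it contains a minimizing sequence $(s_n)$ for some $\alpha\in\mathcal N_2$. Since $\alpha$ is a 1-block measure, $|\mathcal Ts_n-\theta_1|\le t$ for large $n$. Hence $|\theta_k-\theta_1|\le2t$. □

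**Example:** A $k$-block measure has density $k$ on its support with respect to the product of its marginals. Its mutual information is therefore $\log k$. On the model of distributions with finite mutual information, every surrogate for mutual information has infinite error.

The maximal correlation of a $k$-block measure is $0$ for $k=1$. It is $1$ for $k\ge2$, because each coordinate determines the block. So every surrogate for maximal correlation on $\mathcal P$ has error at least $\frac12$, and the constant guess $\frac12$ attains this value.

Both features are lower semicontinuous. By Corollary 2, each has a continuous two-observation surrogate with error zero. Variational estimators of mutual information, such as those obtained from [13], pair one coordinate of an observation with the other coordinate of a second observation. On this model, the second observation is indispensable. □

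**Example:** Let $\theta$ be a real feature on a model containing the block measures. Suppose it is unchanged when Borel bijections of $[0,1]$ are applied to the two coordinates separately.

Any two $k$-block measures are related by such bijections. To see this, partition each coordinate interval into $k$ Borel sets carrying the $k$ factors, and apply the isomorphism theorem for nonatomic measures [11, Theorem 17.41] to each piece. So Theorem 5 applies. If $\theta$ vanishes exactly at independence, then $\theta_2\ne\theta_1$, and $\theta$ has no calibrated surrogate. □

## 7 Conclusion

For closed convex models we have found the exact total variation error of the best surrogate, and shown that the continuous costs used in [9] already attain it. We have characterized the features those costs can recover. We have also shown that standard measures of dependence lie beyond all Borel costs of one observation.

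The bound for dependence uses singular distributions and says nothing about models with Lebesgue densities. Our positive results establish existence, without rates or efficient algorithms. The example in section 5 shows that Theorem 2 does not describe the features recoverable with arbitrary Borel costs, and we leave their characterization open.
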